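# The weakest one-sided qualification condition for the nonconvex sum rule in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ernst and Théra showed that continuity of one summand, the classical hypothesis of convex duality, cannot be weakened if the other summand is to remain arbitrary. We solve the corresponding problem for the subdifferential sum rule without convexity. In an arbitrary Banach space we give a condition on a lower semicontinuous function $\Phi$, stated without dual objects, which is necessary and sufficient for Clarke's sum rule, with a weak\* closure, to hold for $\Phi$ and every lower semicontinuous function meeting the usual qualification on singular subdifferentials. A version relative to a cone of directions shows that the classical hypotheses on $\Phi$ are necessary, once the rule is required for all admissible second summands. This applies to the Lipschitz and directional Lipschitz properties in all Banach spaces, to the compact epi-Lipschitz property in separable spaces, and, for the limiting subdifferential, to sequential normal epi-compactness in Asplund spaces.

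*2020 Mathematics Subject Classification.* 49J52, 49J53, 90C46, 46N10.

*Key words and phrases.* Sum rule, qualification condition, Clarke subdifferential, limiting subdifferential, normal compactness.

## 1. Introduction and notation

Let $X$ be a real Banach space with closed unit ball $\mathbb B$ and dual $X^*$. Cones always contain the origin, $V^\circ=\{x^*:\langle v,x^*\rangle\le0\ \forall v\in V\}$ is the polar of a cone $V$, and $\iota_S$ is the indicator function of a set $S$. A point $\bar x\in X$ is fixed, and $\mathcal F$ denotes the class of lower semicontinuous functions $\Phi:X\to\mathbb R\cup\{+\infty\}$ that are finite at $\bar x$. We write $x_n\to_\Phi\bar x$ when $x_n\to\bar x$ and $\Phi(x_n)\to\Phi(\bar x)$.

The Clarke tangent cone $T(E;z)$ to a closed set $E$ at $z\in E$ consists of the vectors $w$ such that $\operatorname{dist}(z'+tw,E)/t\to0$ as $z'\to z$ in $E$ and $t\downarrow0$. It is closed and convex. For $\Phi\in\mathcal F$, omitting $\bar x$ from the notation, set
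$$\Phi^\uparrow(v)=\inf\{r:(v,r)\in T(\operatorname{epi}\Phi;(\bar x,\Phi(\bar x)))\},\qquad \operatorname{Dom}\Phi^\uparrow=\{v:\Phi^\uparrow(v)<+\infty\}.$$
The Clarke subdifferential and singular subdifferential at $\bar x$ are
$$\partial\Phi=\{x^*:\langle\cdot,x^*\rangle\le\Phi^\uparrow\},\qquad\partial^\infty\Phi=(\operatorname{Dom}\Phi^\uparrow)^\circ .$$
The set $\partial\Phi$ is empty exactly when $\Phi^\uparrow(0)=-\infty$. Otherwise $\Phi^\uparrow$ is its support function [3, Section 2.9].

The Fréchet subdifferential $\partial_F\Phi(x)$ consists of those $x^*$ for which $\Phi-x^*+\varepsilon\|\cdot-x\|$ has a local minimum at $x$ for every $\varepsilon>0$. Consider all sequences $x_n^*\in\partial_F\Phi(x_n)$ with $x_n\to_\Phi\bar x$. Their weak\* limits form the limiting subdifferential $\partial_L\Phi$. The weak\* limits of $\lambda_nx_n^*$ with $\lambda_n\downarrow0$, together with $0$, form $\partial_L^\infty\Phi$. One always has
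$$\partial_L\Phi\subset\partial\Phi,\qquad\partial_L^\infty\Phi\subset\partial^\infty\Phi.\tag{1}$$
Indeed, if $(v,r)$ is tangent to the epigraph, sufficiently short steps from $(x_n,\Phi(x_n))$ give $(v_n,r_n)\to(v,r)$ with $\langle v_n,x_n^*\rangle\le r_n+1/n$, and one passes to the limit.

Several classical hypotheses have a common form. Given a bounded set $C\subset X$, call $\Phi$ *Lipschitz modulo $C$* if there are $\varepsilon,M>0$ with the following property. Whenever $\|x-\bar x\|\le\varepsilon$, $\Phi(x)\le\Phi(\bar x)+\varepsilon$, $0<t\le\varepsilon$ and $b\in\mathbb B$,
$$\Phi(x+t(b+c))\le\Phi(x)+Mt\quad\text{for some }c\in C.\tag{2}$$
For $C=\{0\}$ this says that $\Phi$ is Lipschitz near $\bar x$. If it holds with $C=\{\lambda v\}$ for some $\lambda>0$, then $\Phi$ is *directionally Lipschitz with respect to $v$* in the sense of Rockafellar [14]. If it holds with some compact $C$, then $\Phi$ is *compactly epi-Lipschitz* in the sense of Borwein and Strójwas [1].

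Rockafellar proved ([14], see also [3, Theorem 2.9.8]) that
$$\partial(\Phi+\Psi)\subset\partial\Phi+\partial\Psi\tag{3}$$
if $\Phi$ is directionally Lipschitz with respect to a vector $v$ such that $\Psi^\uparrow(v)<+\infty$. Jourani and Thibault [9] obtained sum rules for approximate subdifferentials with one compactly epi-Lipschitz summand. Ioffe [8] characterized that property through nets of normals, and also derived calculus rules from sequential compactness conditions.

In Asplund spaces the standard hypothesis is *sequential normal epi-compactness* (SNEC): every weak\* null sequence $\lambda_nx_n^*$ of the kind above is norm null [11, Corollary 2.39]. The theorem of Mordukhovich and Shao [12], in the form [11, Theorem 3.36], reads as follows. If $X$ is Asplund, $\Phi,\Psi\in\mathcal F$, $\Phi$ is SNEC, and
$$\partial_L^\infty\Psi\cap(-\partial_L^\infty\Phi)=\{0\},\tag{4}$$
then
$$\partial_L(\Phi+\Psi)\subset\partial_L\Phi+\partial_L\Psi.\tag{5}$$
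Fabian and Mordukhovich [7] showed that sequential normal compactness can be strictly weaker than the compact epi-Lipschitz property. Hypotheses of this kind remain in current use; see for instance [10]. There are also metric qualification conditions, which involve the two functions jointly [8, 13].

Examples such as those of Borwein and Zhu [2] show that compactness hypotheses cannot simply be deleted. They leave open whether something weaker would do. In the convex setting, Ernst and Théra [6] gave this type of question a precise form by fixing one function and letting the other vary. They proved that a convex $\Phi\in\mathcal F$ satisfies the exact formula for the conjugate of the sum with every convex $\Psi\in\mathcal F$ if and only if $\Phi$ is continuous at $\bar x$.

We put their question to the nonconvex sum rules. The answer involves the following notion. Let $V\subset X$ be a closed convex cone. An *exhaustion* of $V$ is an increasing sequence of nonempty bounded closed convex subsets of $V$ whose union is dense in $V$.

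**Definition.** A function $\Phi\in\mathcal F$ is *$V$-qualified* if every exhaustion $(C_n)$ of $V$ has a member modulo which $\Phi$ is Lipschitz.

The main result (Theorem 2, Section 3) holds in every Banach space. It states that $\Phi$ is $V$-qualified if and only if each $\Psi\in\mathcal F$ with
$$\partial^\infty\Psi\cap(-\partial^\infty\Phi)\subset V^\circ\tag{6}$$
satisfies
$$\partial(\Phi+\Psi)\subset\operatorname{cl}^*(\partial\Phi+\partial\Psi).\tag{7}$$
Here $\operatorname{cl}^*$ is the weak\* closure. For $V=X$, condition (6) is the usual singular qualification. For $V=\{0\}$ it is void.

Taking for $V$ the origin or a ray gives the converse of Rockafellar's theorem (Corollary 1). For $V=X$ separable, the condition is the compact epi-Lipschitz property (Corollary 2). Without separability it can be strictly weaker (Example 1). In Asplund spaces, $X$-qualified functions turn out to be exactly the SNEC ones. This gives a primal description of sequential normal compactness, together with the converse of the Mordukhovich–Shao theorem (Theorem 3, Section 4).

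All the necessity statements rest on one construction, Theorem 1 of Section 2. As in [6], they concern conditions on one summand; a particular pair may well satisfy a sum rule without any qualification. Our test functions need not be convex, so the results parallel that of [6] and do not formally contain it.

## 2. Test functions in Banach spaces

We use Ekeland's principle [5] in the following form. Let $G$ be lower semicontinuous and bounded below on a closed set $U$, let $z\in U$ with $G(z)<+\infty$, and let $\kappa>0$. Then some $a\in U$ satisfies $G(a)+\kappa\|a-z\|\le G(z)$ and minimizes $G+\kappa\|\cdot-a\|$ on $U$.

The first lemma is a tangency criterion going back to Treiman [15].

**Lemma 1.** *Let $E$ be a closed subset of a Banach space, $\bar z\in E$, and $v$ a vector. Suppose that, for each $\delta>0$ and all $z\in E$ close enough to $\bar z$, there are arbitrarily small $t>0$ for which $z+t(v+\delta\mathbb B)$ meets $E$. Then $v\in T(E;\bar z)$.*

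*Proof of Lemma 1:* Fix $\delta$, then $z\in E$ close to $\bar z$ and $t>0$ small. Order $[0,t]\times E$ by setting $(s,y)\preceq(s',y')$ when $s\le s'$ and $y'-y\in(s'-s)(v+\delta\mathbb B)$. Along a chain, $y$ is a Lipschitz function of $s$, so chains have upper bounds by completeness. Let $(s,y)$ be a maximal element above $(0,z)$. The hypothesis applies at $y$ and forces $s=t$. Hence $\operatorname{dist}(z+tv,E)\le\delta t$. $\square$

**Lemma 2.** *Let $C$ be bounded, closed and convex. If $\Phi\in\mathcal F$ is Lipschitz modulo $\frac12(C+\mathbb B)$, then it is Lipschitz modulo $C$.*

*Proof of Lemma 2:* Take $x,t,b$ as in (2), with a smaller $\varepsilon$ so that all the points below remain admissible. Put $x_0=x$, $b_0=b$ and $t_k=2^{-k}t$. Choose inductively $c_k\in C$ and $b_{k+1}\in\mathbb B$ such that
$$x_{k+1}=x_k+t_k\left(b_k+\tfrac12c_k-\tfrac12b_{k+1}\right),\qquad\Phi(x_{k+1})\le\Phi(x_k)+Mt_k.$$
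Then $x_{k+1}+t_{k+1}b_{k+1}=x_k+t_kb_k+t_{k+1}c_k$. Thus $x_k\to x+t(b+c)$, where $c=\sum_{k\ge0}2^{-k-1}c_k\in C$. Lower semicontinuity gives $\Phi(x+t(b+c))\le\Phi(x)+2Mt$. $\square$

In a general Banach space $\Phi$ may have no Fréchet subgradients, so we work with sublinear supports. A *$V$-steep sequence* for $\Phi$ consists of points $x_n\to_\Phi\bar x$, vectors $e_n\in\mathbb B$, continuous sublinear functions $h_n$ and positive numbers $M_n\to\infty$ such that:

* **(S1)** $x_n$ is a local minimizer of $\Phi+h_n(\cdot-x_n)$;
* **(S2)** for each $v\in V$ and all large $n$, one has $h_n\le-M_n$ on $e_n+v+\frac18\mathbb B$.

These properties pass to subsequences. They also survive the addition of a fixed positive multiple of the norm to all the $h_n$, provided $M_n$ is halved.

If $u_n\in X^*$ and $u_n\le h_n$, then
$$\|u_n\|\to\infty,\qquad\langle e_n,u_n\rangle\le-\tfrac18\|u_n\|\ \text{ for large }n,\qquad\limsup_n\frac{\langle v,u_n\rangle}{\|u_n\|}\le0\quad\forall v\in V.\tag{8}$$
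The first two assertions follow from (S2) with $v=0$. For the third, apply (S2) to $\lambda v$ to get $\lambda\langle v,u_n\rangle\le\|u_n\|$ for large $n$, and let $\lambda\to\infty$.

The penalization in the next proof is modelled on the mean value inequality of Clarke and Ledyaev [4].

**Lemma 3.** *If $\Phi\in\mathcal F$ is not $V$-qualified, then it has a $V$-steep sequence.*

*Proof of Lemma 3:* Let $(C_n)$ be an exhaustion of $V$ such that $\Phi$ is Lipschitz modulo none of the $C_n$. Fix $n$, and put $D=\frac12C_n$ and $R=2+\sup_{d\in D}\|d\|$. Choose $0<\varepsilon\le1/n$ such that $\Phi\ge\Phi(\bar x)-1$ on $U=\bar x+\varepsilon\mathbb B$.

By Lemma 2, $\Phi$ is not Lipschitz modulo $D+\frac12\mathbb B$. So there are $x\in X$, $t>0$ and $e\in\mathbb B$ with $\|x-\bar x\|+t(R+1)<\varepsilon$, $\Phi(x)+nt\le\Phi(\bar x)+\varepsilon$, and
$$\Phi>\Phi(x)+nt\quad\text{on }x+t\left(e+D+\tfrac12\mathbb B\right).\tag{9}$$
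Set $Y=e+D+\frac14\mathbb B\subset R\mathbb B$, $N=24/t$, and
$$\theta(z)=\inf\{N\|z-x-sy\|-ns:\ 0\le s\le t,\ y\in Y\}.$$
The function $\theta$ is Lipschitz, $\theta\ge-nt$, and $\theta(x)\le0$. Ekeland's principle gives $a\in U$ that minimizes $\Phi+\theta+\|\cdot-a\|$ on $U$ and satisfies $\Phi(a)+\theta(a)\le\Phi(x)$. In particular,
$$\Phi(a)\le\Phi(x)+nt\le\Phi(\bar x)+\varepsilon.$$

Let $(s,y)$ realize the infimum $\theta(a)$ to within $\eta\in(0,1]$. Then
$$N\|a-x-sy\|\le\Phi(x)+nt-\Phi(a)+1\le3 .$$
Hence $\|a-x-sy\|\le t/8$, and $a$ is interior to $U$. Moreover $s\le t-\tau$, where $\tau=t/(8R)$. Otherwise $\|a-x-ty\|\le t/4$, and (9) would apply to $a$.

For $0\le\sigma\le\tau$ and $y'\in Y$ we therefore have $s+\sigma\le t$ and $sy+\sigma y'\in(s+\sigma)Y$. Letting $\eta\to0$, we obtain
$$\theta(a+z)-\theta(a)\le N\|z-\sigma y'\|-n\sigma\qquad(z\in X,\ 0\le\sigma\le\tau,\ y'\in Y).\tag{10}$$
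With $z=0$ this shows that $N\|y'\|\ge n$ on $Y$. Define
$$h(z)=\inf\{2N\|z-\sigma y\|-n\sigma:\ \sigma\ge0,\ y\in Y\}.$$
The expression in braces is at least $n\sigma-2N\|z\|$, and equals $2N\|z\|$ for $\sigma=0$. Thus $h$ is finite, continuous and sublinear, and clearly $h\le-n$ on $Y$. If $4N\|z\|\le n\tau$, the infimum can be restricted to $\sigma\le\tau$, so (10) yields $\theta(a+z)-\theta(a)\le h(z)$.

Now put $x_n=a$, $e_n=e$, $h_n=h+\|\cdot\|$ and $M_n=n/2$. Then (S1) holds, and $x_n\to_\Phi\bar x$ by lower semicontinuity. For $v\in V$ and large $n$ we have $v+\frac18\mathbb B\subset\frac12C_n+\frac14\mathbb B$, which gives (S2). $\square$

We now build a function that descends infinitely fast at $\bar x$, while its sum with $\Phi$ has local minimizers in every neighbourhood of $\bar x$. Its main part is a linear form whose coefficients vary slowly with $\log\|x-\bar x\|$.

**Theorem 1.** *Let $X$ be a Banach space, $V\subset X$ a closed convex cone, and suppose that $\Phi\in\mathcal F$ has a $V$-steep sequence. Then there is a continuous function $\Psi:X\to\mathbb R$, locally Lipschitz away from $\bar x$, such that*
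$$\Psi^\uparrow=-\infty\ \text{ on }V\qquad\text{and}\qquad0\in\partial_L(\Phi+\Psi).$$
*In particular, $\partial\Psi=\emptyset$ and $\partial^\infty\Psi\subset V^\circ$.*

*If $V=X$, there is also a closed set $S\ni\bar x$ with $T(S;\bar x)=X$ and $0\in\partial_L(\Phi+\iota_S)$.*

*Proof of Theorem 1:* Assume $\bar x=0$ and $\Phi(0)=0$. By the Hahn–Banach theorem, choose $u_n\in X^*$ with $u_n\le h_n$.

*Step 1: reduction to two cases.* We may suppose that one of the following holds:

* **(A)** for every $n$, $\Phi+u_n+\|\cdot\|\ge0$ on some ball $\rho_n\mathbb B$ with $\rho_n>0$;
* **(B)** $x_n\ne0$ for every $n$.

To see this, consider an index with $x_n=0$. For $\lambda\in[0,1]$ put
$$k_\lambda=(1-\lambda)h_n+\lambda u_n+\|\cdot\|,\qquad\ell(\lambda)=\liminf_{0\ne z\to0}\frac{\Phi(z)+k_\lambda(z)}{\|z\|}.$$
By (S1), $\ell(0)\ge1$. If $\ell(1)>0$, the inequality in (A) holds for this index. Otherwise $\ell$ is finite and continuous, because $k_\lambda(z)/\|z\|$ is Lipschitz in $\lambda$ uniformly in $z$. Then $\ell(\lambda)=0$ for some $\lambda$.

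For this $\lambda$, the function $G=\Phi+k_\lambda+\frac15\|\cdot\|$ is nonnegative near $0$, and $G(z)\le\frac25\|z\|$ for some arbitrarily small $z\neq0$. Ekeland's principle with $\kappa=\frac45$ gives a local minimizer $a$ of $G+\frac45\|\cdot-a\|$ with $\|a-z\|\le\frac12\|z\|$ and $G(a)\le G(z)$. Thus $a\ne0$, and both $\|a\|$ and $|\Phi(a)|$ can be made smaller than $1/n$. Since $k_\lambda$ is subadditive and $k_\lambda\le h_n+\|\cdot\|$, the point $a$ locally minimizes $\Phi+(h_n+2\|\cdot\|)(\cdot-a)$. Replace $x_n$ by $a$.

After adding $2\|\cdot\|$ to all the $h_n$ and taking a subsequence, we are in case (A) or in case (B).

*Step 2: a slowly varying linear form.* Put $y_n^*=u_n/\|u_n\|$, discarding finitely many indices if necessary. Among any three unit vectors, two have a sum of norm at least $\frac23$, since $2a=(a+b)+(a+c)-(b+c)$. By Ramsey's theorem we may assume that $\|y_m^*+y_n^*\|\ge\frac23$ for all $m\ne n$. For $\alpha,\beta\ge0$, the norm of $\alpha y_m^*+\beta y_n^*$ is then at least $|\alpha-\beta|$ and at least $\frac13(\alpha+\beta)-|\alpha-\beta|$. Hence
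$$\|\alpha y_m^*+\beta y_n^*\|\ge\tfrac16(\alpha+\beta).\tag{11}$$

Next choose positive numbers $N_n\to\infty$ and radii $r_n$ with
$$\log(r_n/r_{n+1})\ge N_n+N_{n+1}+2,\tag{12}$$
as follows. In case (A), take $N_n=\|u_n\|$ and $r_n\le\min(\rho_n,\rho_{n+1})$. In case (B), pass to a subsequence so that $M_n\ge n^2$ and (12) holds with $N_n=n$ and $r_n=\|x_n\|$.

Define $p:(0,\infty)\to X^*$ by $p(r)=N_ny_n^*$ when $|\log(r/r_n)|\le1$, by $p(r)=N_1y_1^*$ for $r\ge r_1$, and by affine interpolation in $\log r$ elsewhere. By (12), $\|p(r)-p(r')\|\le|\log(r/r')|$. Therefore the function
$$\Psi_0(x)=\langle x,p(\|x\|)\rangle,\qquad\Psi_0(0)=0,$$
is continuous, is locally Lipschitz away from $0$, and satisfies
$$\limsup_{t\downarrow0}\frac{\Psi_0(x+tw)-\Psi_0(x)}t\le\langle w,p(\|x\|)\rangle+\|w\|\qquad(x\ne0).\tag{13}$$
For $r_{n+1}\le r\le r_n$ we have $p(r)=\alpha y_n^*+\beta y_{n+1}^*$ with $\alpha,\beta\ge0$ and $\alpha+\beta\ge\min(N_n,N_{n+1})$. So (8) and (11) give, for $v\in V$ and $\delta>0$,
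$$\inf_{w\in v+\delta\mathbb B}\langle w,p(r)\rangle=\langle v,p(r)\rangle-\delta\|p(r)\|\longrightarrow-\infty\qquad(r\to0).\tag{14}$$

*Step 3: definition of $\Psi$.* In case (A), put $\Psi=\Psi_0+\|\cdot\|$. For $r_{n+1}\le\|x\|\le r_n$, the functional $p(\|x\|)$ lies on the segment $[u_n,u_{n+1}]$, so $\Phi(x)+\Psi(x)\ge0$. Thus $0$ is a local minimizer of $\Phi+\Psi$.

In case (B), let $B_n=x_n+\frac12r_n\mathbb B$. These balls are pairwise disjoint and accumulate only at $0$, and $p(\|x\|)=ny_n^*$ on $B_n$. Let $\chi_n:X\to[0,1]$ be a $(4/r_n)$-Lipschitz function equal to $1$ near $x_n$ and to $0$ outside $B_n$. Let $\tau_n$ be the projection of $\mathbb R$ onto $[-r_n/4,r_n/4]$. Put
$$\phi_n(x)=\chi_n(x)\,\tau_n\big((h_n-ny_n^*)(x-x_n)\big),\qquad\Psi=\Psi_0+\sum_n\phi_n.$$
Near $x_n$ we have $\Psi=\Psi(x_n)+h_n(\cdot-x_n)$. By (S1), $x_n$ is a local minimizer of $\Phi+\Psi$.

In both cases $|\Psi-\Psi_0|\le\|\cdot\|$. Hence $\Psi$ is continuous, it is locally Lipschitz away from $0$, and $0\in\partial_L(\Phi+\Psi)$.

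*Step 4: descent.* Fix $v\in V$, $\delta>0$ and $L>0$. We claim that for every $x$ near $0$ there are arbitrarily small $t>0$ such that
$$\Psi(x+tw)\le\Psi(x)-Lt\quad\text{for some }w\in v+\delta\mathbb B.\tag{15}$$
For $x\ne0$ in case (A), and for $x\ne0$ outside the balls $B_n$ in case (B), this follows from (13) and (14).

For the remaining points use $w_n=v+\delta e_n$. By (8), $\langle w_n,y_n^*\rangle\le-\delta/16$ for large $n$.

At $x=0$, take $t_n=r_n/\|w_n\|$. Then $t_n\to0$, and $\Psi(t_nw_n)/t_n\le-N_n\delta/16+\|w_n\|\to-\infty$.

Finally, let $x\in B_n$ in case (B), with $n$ large. Property (S2), applied to $v/\delta$, gives
$$(h_n-ny_n^*)(w_n)\le-\delta n^2+n\|w_n\|\le0.$$
By subadditivity, the second factor of $\phi_n$ does not increase in the direction $w_n$. Consequently $\phi_n(x+tw_n)-\phi_n(x)\le t\|w_n\|$. By (13), the upper right derivative of $\Psi$ at $x$ in the direction $w_n$ is at most $-n\delta/16+2\|w_n\|$, which is less than $-L$ for large $n$. This proves (15).

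By Lemma 1, $(v,-L)$ is tangent to $\operatorname{epi}\Psi$ at the origin. As $L$ is arbitrary, $\Psi^\uparrow(v)=-\infty$.

*Step 5: the set $S$.* Let $V=X$. In case (A), take $S=\{x:\Psi(x)\le0\}$. Then $\Phi\ge0$ on $S$ near $0$, and $T(S;0)=X$ by (15) and Lemma 1.

In case (B), let $S$ be the complement of the union of the open sets
$$O_n=\{x:\ 0<h_n(x-x_n)<\tfrac12r_n-\|x-x_n\|\}\subset B_n.$$
Near $x_n$, the set $S$ is given by $h_n(x-x_n)\le0$. So $x_n$ locally minimizes $\Phi+\iota_S$.

It remains to check the hypothesis of Lemma 1 for given $v\in X$ and $\delta>0$. Let $x\in S\cap B_n$ with $n$ large.

* If $h_n(x-x_n)\le0$, this inequality persists in the direction $v+\delta e_n$.
* Otherwise $h_n(x-x_n)\ge\frac12r_n-\|x-x_n\|$. This inequality persists in the direction $w=v-\delta e_n$. Indeed $h_n(-w)\le-\delta n^2\le-\|w\|$, so $h_n(z+tw)\ge h_n(z)+t\|w\|$ for all $z$ and $t>0$.

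Nonzero points outside the balls are interior to $S$. At the origin, for $v\neq0$, we have $tv\in S$ whenever $t\|v\|=2r_n$. Thus $T(S;0)=X$. $\square$

## 3. The main result

In the following statement, a sum is $+\infty$ as soon as one of its terms is.

**Theorem 2.** *Let $X$ be a Banach space, $V\subset X$ a closed convex cone, and $\Phi\in\mathcal F$. These assertions are equivalent:*

*i) $\Phi$ is $V$-qualified;*

*ii) $(\Phi+\Psi)^\uparrow\le\Phi^\uparrow+\Psi^\uparrow$ for every $\Psi\in\mathcal F$ satisfying (6);*

*iii) $\partial(\Phi+\Psi)\subset\operatorname{cl}^*(\partial\Phi+\partial\Psi)$ for every $\Psi\in\mathcal F$ satisfying (6);*

*iv) $\Phi$ has no $V$-steep sequence.*

*Proof of Theorem 2:* (iv) $\Rightarrow$ (i) is Lemma 3.

(iii) $\Rightarrow$ (iv) If $\Phi$ had a $V$-steep sequence, the function $\Psi$ of Theorem 1 would satisfy (6). It would have $\partial\Psi=\emptyset$, while $0\in\partial(\Phi+\Psi)$ by (1). This contradicts (iii).

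(ii) $\Rightarrow$ (iii) If $\partial\Phi$ or $\partial\Psi$ is empty, (ii) gives $(\Phi+\Psi)^\uparrow(0)=-\infty$, so $\partial(\Phi+\Psi)$ is empty too. Otherwise $\Phi^\uparrow+\Psi^\uparrow$ is the support function of $\partial\Phi+\partial\Psi$, and the separation theorem applies.

(i) $\Rightarrow$ (ii) We use $\Psi$ to build an exhaustion of $V$, and then derive a metric estimate by successive approximations.

Give $X\times\mathbb R$ the sum norm. For $\Theta\in\{\Phi,\Psi\}$, let $z_\Theta=(\bar x,\Theta(\bar x))$, let $d_\Theta$ be the distance to $\operatorname{epi}\Theta$, and let
$$d_\Theta^\circ(z;w)=\limsup_{z'\to z,\ t\downarrow0}\frac{d_\Theta(z'+tw)-d_\Theta(z')}t.$$
This function is upper semicontinuous in $z$, and is sublinear and $1$-Lipschitz in $w$. At $z=z_\Theta$ it vanishes on $T(\operatorname{epi}\Theta;z_\Theta)$ [3, Sections 2.1 and 2.4]. Put
$$\pi_n^\Theta(w)=\sup_{\|z-z_\Theta\|<1/n}d_\Theta^\circ(z;w),\qquad D_n^\Theta=\{v\in n\mathbb B:\ \pi_n^\Theta(v,n)\le\tfrac18\}.$$
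The functions $\pi_n^\Theta$ are sublinear and $1$-Lipschitz, they decrease to $d_\Theta^\circ(z_\Theta;\cdot)$, and $\pi_n^\Theta(0,1)\le0$. Hence the sets $D_n^\Theta$ are convex, contain $0$ and increase with $n$. Their union contains $\operatorname{Dom}\Theta^\uparrow+\frac1{16}\mathbb B$. Integration along a segment shows that
$$d_\Theta(z+t(v,n))\le t/8\tag{16}$$
whenever $v\in D_n^\Theta$, $z\in\operatorname{epi}\Theta$, $t>0$ and $\|z-z_\Theta\|+2nt<1/n$.

By the bipolar theorem, (6) means that $V$ lies in the closure of $\operatorname{Dom}\Psi^\uparrow-\operatorname{Dom}\Phi^\uparrow$. Therefore the sets
$$C_n=V\cap\overline{D_n^\Psi-D_n^\Phi}$$
form an exhaustion of $V$. Using (i), fix $n$ and $M$ such that (2) holds with $C=C_n$.

Let $(a,\alpha)\in\operatorname{epi}\Phi$ and $(b,\beta)\in\operatorname{epi}\Psi$ be close to $z_\Phi$ and $z_\Psi$, with $t=\|a-b\|>0$. Apply (2) at $a$ to the unit vector $(b-a)/t$. This gives $c\in C_n$ with $\Phi(b+tc)\le\alpha+Mt$. Choose $v_\Psi\in D_n^\Psi$ and $v_\Phi\in D_n^\Phi$ with $\|c+v_\Phi-v_\Psi\|\le\frac18$. By (16), there are $(a',\alpha')\in\operatorname{epi}\Phi$ and $(b',\beta')\in\operatorname{epi}\Psi$ within distance $3t/16$ of
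$$(b+tc+tv_\Phi,\ \alpha+Mt+nt)\qquad\text{and}\qquad(b+tv_\Psi,\ \beta+nt),$$
respectively. Then $\|a'-b'\|\le t/2$, and each pair has moved by at most $Kt$, where $K$ depends only on $M$ and $n$.

Repeat this step, stopping if the two points of $X$ ever coincide. The total displacement is at most $2K\|a-b\|$, so the process stays in the required neighbourhoods if it starts close enough to $z_\Phi$ and $z_\Psi$. Since epigraphs are closed, it yields $y\in X$ with
$$\|y-a\|\le2K\|a-b\|,\qquad\Phi(y)+\Psi(y)\le\alpha+\beta+4K\|a-b\|.\tag{17}$$
For $a=b$ this holds with $y=a$.

Now let $r>\Phi^\uparrow(v)$ and $s>\Psi^\uparrow(v)$ be real numbers. Take $t_k\downarrow0$ and points $(x_k,\gamma_k)\in\operatorname{epi}(\Phi+\Psi)$ converging to $(\bar x,\Phi(\bar x)+\Psi(\bar x))$. Lower semicontinuity gives $\Phi(x_k)\to\Phi(\bar x)$ and $\Psi(x_k)\to\Psi(\bar x)$. By tangency, $\operatorname{epi}\Phi$ and $\operatorname{epi}\Psi$ contain points at distance $o(t_k)$ from
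$$(x_k+t_kv,\ \Phi(x_k)+t_kr)\qquad\text{and}\qquad(x_k+t_kv,\ \Psi(x_k)+t_ks),$$
respectively. Applying (17) to them gives $y_k=x_k+t_kv+o(t_k)$ with
$$(\Phi+\Psi)(y_k)\le\gamma_k+t_k(r+s)+o(t_k).$$
Thus $(\Phi+\Psi)^\uparrow(v)\le r+s$. $\square$

Theorem 1 places $0$ in $\partial_L(\Phi+\Psi)$ while making the Clarke subdifferential of $\Psi$ empty. So when (i) fails, the same $\Psi$ violates the sum rule for every subdifferential lying between $\partial_L$ and $\partial$.

The first consequence is the converse of Rockafellar's theorem. Its case $v=0$ is the nonconvex counterpart of the result of [6].

**Corollary 1.** *Let $X$ be a Banach space, $\Phi\in\mathcal F$ and $v\in X$. Inclusion (3) holds for all $\Psi\in\mathcal F$ with $\Psi^\uparrow(v)<+\infty$ if and only if $\Phi$ is directionally Lipschitz with respect to $v$. In particular, (3) holds for all $\Psi\in\mathcal F$ if and only if $\Phi$ is Lipschitz near $\bar x$.*

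*Proof of Corollary 1:* Sufficiency is Rockafellar's theorem. Conversely, Lemma 3 and Theorem 1 show that $\Phi$ is $\mathbb R_+v$-qualified. So $\Phi$ is Lipschitz modulo a segment $[0,w]$, where $w=nv$. We show that it is Lipschitz modulo $\{w\}$, and may assume $w\ne0$.

Take $x,t,b$ as in (2), with a smaller $\varepsilon$, and write $y(s)=x+t(b+sw)$. There is $s_0\in[0,1]$ with $\Phi(y(s_0))\le\Phi(x)+Mt$. If $s_k<1$, apply (2) at $y(s_k)$ with the unit vector $w/\|w\|$ and the step $t(1-s_k)\|w\|/(1+\|w\|)$. This gives $s_{k+1}\le1$ with
$$s_{k+1}-s_k\ge\frac{1-s_k}{1+\|w\|},\qquad\Phi(y(s_{k+1}))\le\Phi(y(s_k))+Mt\|w\|(s_{k+1}-s_k).$$
Thus $s_k$ reaches or tends to $1$, and $\Phi(y(1))\le\Phi(x)+M(1+\|w\|)t$. The last assertion is the case $v=0$, since $\Psi^\uparrow(0)\le0$ for every $\Psi$. $\square$

**Corollary 2.** *If $\Phi\in\mathcal F$ is Lipschitz modulo a compact subset of $V$, then it is $V$-qualified. The converse holds when $V$ is separable. In particular, on a separable Banach space, $\Phi$ is compactly epi-Lipschitz if and only if (7) holds for every $\Psi\in\mathcal F$ with $\partial^\infty\Psi\cap(-\partial^\infty\Phi)=\{0\}$.*

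*Proof of Corollary 2:* Let $Q\subset V$ be compact and let $(C_n)$ be an exhaustion of $V$. Then $2Q\subset C_n+\mathbb B$ for some $n$, and Lemma 2 applies. If $V$ is separable, it has an exhaustion by polytopes. The last assertion follows from Theorem 2 with $V=X$. $\square$

Separability is needed for the converse. An example in an Asplund space is given in [7]. Here is a direct one in a space that is not Asplund.

**Example 1.** Let $X$ be the space of bounded functions with countable support on an uncountable set, with the supremum norm. Let $P$ be its positive cone, $\Phi=\iota_P$ and $\bar x=0$. The elements of a compact subset of $X$ all vanish at some common point $\gamma$. Taking $x=0$ and $b=-\mathbf 1_{\{\gamma\}}$ in (2) shows that $\Phi$ is not compactly epi-Lipschitz.

Nevertheless $\Phi$ is $X$-qualified. Let $(C_n)$ be an exhaustion of $X$, and let $\mathcal A_n$ be the family of countable sets $A$ with $\mathbf 1_A\in\frac12(C_n+\mathbb B)$. Every countable set belongs to some $\mathcal A_n$.

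There is an $n$ such that every countable set is contained in a member of $\mathcal A_n$. Otherwise, the union of one counterexample for each $n$ would belong to no $\mathcal A_n$. For this $n$ and any $b\in\mathbb B$, some $A\in\mathcal A_n$ satisfies $b+\mathbf 1_A\in P$. By Lemma 2, $\Phi$ is Lipschitz modulo $C_n$.

For $V=X$, the failure of the sum rule does not depend on empty subdifferentials. A test function with the same subdifferentials as the zero function can produce any prescribed subgradient of the sum.

**Corollary 3.** *Let $X$ be a Banach space, and suppose that $\Phi\in\mathcal F$ is not $X$-qualified. For every $x^*\in X^*$ there is a closed set $S\ni\bar x$ such that*
$$\partial\iota_S=\partial^\infty\iota_S=\{0\}\qquad\text{and}\qquad x^*\in\partial_L(\Phi+\iota_S).$$

*Proof of Corollary 3:* Adding a continuous linear form changes only the constant $M$ in (2), so $\Phi-x^*$ is not $X$-qualified. Apply Lemma 3 and the second part of Theorem 1 to this function. Both subdifferentials of $\iota_S$ equal $T(S;\bar x)^\circ=\{0\}$. $\square$

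## 4. The limiting sum rule in Asplund spaces

We need two standard facts about an Asplund space [11, Section 2.2 and Theorem 2.33]. First, its dual unit ball is weak\* sequentially compact. Second, the fuzzy sum rule holds. That is, suppose $\Phi$ is lower semicontinuous, $h$ is Lipschitz, and $\Phi+h$ has a finite local minimum at $x$. Then for each $\eta>0$ there are $y,z\in x+\eta\mathbb B$, $y^*\in\partial_F\Phi(y)$ and $z^*\in\partial_Fh(z)$ with $|\Phi(y)-\Phi(x)|\le\eta$ and $\|y^*+z^*\|\le\eta$.

**Theorem 3.** *Let $X$ be an Asplund space and $\Phi\in\mathcal F$.*

*a) For a closed convex cone $V\subset X$, the function $\Phi$ is $V$-qualified if and only if it is SNEC and $\partial_L^\infty\Phi\cap(-V^\circ)=\{0\}$. In particular, $\Phi$ is SNEC if and only if it is $X$-qualified.*

*b) Let $K\subset X^*$ be any cone. The sum rule (5) holds for every $\Psi\in\mathcal F$ with $\partial_L^\infty\Psi\subset K$ if and only if $\Phi$ is SNEC and $\partial_L^\infty\Phi\cap(-K)=\{0\}$.*

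*c) The sum rule (5) holds for every $\Psi\in\mathcal F$ satisfying (4) if and only if $\Phi$ is SNEC.*

*Proof of Theorem 3:* Let $H$ be the set of weak\* limits of sequences $x_n^*/\|x_n^*\|$, where $x_n^*\in\partial_F\Phi(x_n)$, $x_n\to_\Phi\bar x$ and $\|x_n^*\|\to\infty$. Weak\* convergent sequences are bounded. Hence $\Phi$ is SNEC exactly when $0\notin H$, and $\partial_L^\infty\Phi=\{0\}\cup\mathbb R_+H$. The two conditions on $\Phi$ in (b) therefore amount to $H\cap(-K)=\emptyset$.

(a) By Theorem 2, it suffices to show that a $V$-steep sequence exists if and only if $H$ meets $-V^\circ$.

Let $x_n^*/\|x_n^*\|$, as above, converge weak\* to an element of $-V^\circ$. Put $h_n=-x_n^*+\|\cdot\|$ and $M_n=\|x_n^*\|/4$, and choose $e_n\in\mathbb B$ with $\langle e_n,x_n^*\rangle\ge\|x_n^*\|/2$. Then (S1) holds. For $v\in V$, the supremum of $h_n$ on $e_n+v+\frac18\mathbb B$ is at most $(-\frac38+o(1))\|x_n^*\|$, which gives (S2).

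Conversely, given a $V$-steep sequence, apply the fuzzy sum rule to (S1) with $\eta=1/n$. Every subgradient of a sublinear function is a minorant of it. We thus obtain $y_n\to_\Phi\bar x$, $x_n^*\in\partial_F\Phi(y_n)$ and $u_n\le h_n$ with $\|x_n^*+u_n\|\le1/n$. By (8), $\|x_n^*\|\to\infty$, and the limit of any weak\* convergent subsequence of $x_n^*/\|x_n^*\|$ lies in $H\cap(-V^\circ)$.

(b) Sufficiency is the Mordukhovich–Shao theorem. For necessity, suppose that $u\in H\cap(-K)$, where $u=0$ is allowed. Put $V=\{v:\langle v,u\rangle\ge0\}$, so that $V^\circ=-\mathbb R_+u\subset K$. By the proof of (a), $\Phi$ has a $V$-steep sequence. Theorem 1 and (1) give $\Psi$ with
$$\partial_L^\infty\Psi\subset K,\qquad\partial_L\Psi=\emptyset,\qquad0\in\partial_L(\Phi+\Psi).$$
So (5) fails.

(c) Sufficiency is again the Mordukhovich–Shao theorem, and necessity follows from (b) with $K=\{0\}$. $\square$

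For a closed set $\Omega\ni\bar x$, the limiting normal cone is $N_L(\Omega)=\partial_L\iota_\Omega=\partial_L^\infty\iota_\Omega$. The set $\Omega$ is *sequentially normally compact* at $\bar x$ when $\iota_\Omega$ is SNEC.

**Corollary 4.** *Let $\Omega\ni\bar x$ be a closed subset of an Asplund space with $N_L(\Omega)\ne X^*$. Then $\Omega$ is sequentially normally compact at $\bar x$ if and only if*
$$N_L(\Omega\cap S)\subset N_L(\Omega)+N_L(S)$$
*for every closed set $S\ni\bar x$ such that $N_L(S)\cap(-N_L(\Omega))=\{0\}$.*

*Proof of Corollary 4:* The direct implication is (5) for indicator functions. If $\Omega$ is not sequentially normally compact, then $\iota_\Omega$ is not $X$-qualified, by Theorem 3(a). Pick $x^*\notin N_L(\Omega)$. Corollary 3 gives a closed set $S$ with $N_L(S)=\{0\}$ and $x^*\in N_L(\Omega\cap S)$. $\square$

The restriction $N_L(\Omega)\ne X^*$ cannot be removed. A singleton in an infinite-dimensional space satisfies the inclusion trivially, but is not sequentially normally compact.

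One question is not settled here. The weak\* closure in (7) can be dropped in the situation of Corollary 1. We do not know exactly which functions $\Phi$ satisfy (3), without closure, for all $\Psi$ such that $\partial^\infty\Psi\cap(-\partial^\infty\Phi)=\{0\}$. By Theorem 2, they must be $X$-qualified.
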